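# ROBUST QUADRATIC AND CONIC-QUADRATIC CONSTRAINTS VIA THE SECOND-DERIVATIVE TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic constraints whose data range over an intersection of $K$ concentric ellipsoids with matrices $Q_1,\dots,Q_K$. Ben-Tal, Nemirovski, and Roos proved that the standard semidefinite approximation of such a constraint has level of conservativeness at most $(2\log(6\sum_k\operatorname{rank}Q_k))^{1/2}$. We give a short proof which uses no probability: the semidefinite multipliers are read off from a Hessian at an interior maximum. The proof yields the smaller, rank-free bound $(1+2\log(2K))^{1/2}$, and it also covers conic-quadratic constraints with sidewise uncertainty. A separate short argument recovers the same authors' bound $\pi/2$ for box uncertainty.

**Key words.** robust optimization, approximate S-lemma, (conic) quadratic programming, maximum principle

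**AMS subject classifications.** 90C20, 90C22

## 1. Introduction.

A robust quadratic inequality is a requirement of the form

$$f(y)\le 0\qquad\forall\,y\in V, \tag{R}$$

where $f$ is a polynomial of degree at most two on $\mathbb R^L$ and $V$ is a set of *perturbations*. In robust optimization the coefficients of $f$ depend on a decision vector $x$, and one wants a tractable condition on $x$ which guarantees (R).

### 1.1. Perturbation sets and certificates.

Throughout the paper

$$V=\{y\in\mathbb R^L:\ \|y\|_{Q_k}\le1,\ k=1,\dots,K\},\qquad \|y\|_{Q_k}=(y^TQ_ky)^{1/2},$$

where $Q_k\succeq0$ and $\sum_kQ_k\succ0$. Thus $V$ is compact, convex, and symmetric, and the origin is an interior point. Zero matrices impose no restriction and are discarded, so that $K\le\sum_k\operatorname{rank}Q_k$. We write $Q(\lambda)=\sum_k\lambda_kQ_k$. The norm $\|\cdot\|$ is Euclidean, and logarithms are natural.

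DEFINITION 1.1. *A vector $\lambda\in\mathbb R^K_+$ is a* certificate *for $f$ if*

$$f(y)\le\sum_{k=1}^K\lambda_k\left(\|y\|_{Q_k}^2-1\right)\qquad\forall\,y\in\mathbb R^L. \tag{1.1}$$

Clearly (R) holds whenever $f$ has a certificate.

### 1.2. Conservativeness and the main result.

Let $\mathcal X_\rho$ be the set of decisions $x$ which satisfy an uncertain constraint for all perturbations, after the perturbation set has been enlarged by the factor $\rho$. Following Ben-Tal, Nemirovski, and Roos [2], we call a system of linear matrix inequalities (LMIs) an *approximate robust counterpart* if the projection $\hat{\mathcal R}$ of its solution set onto the $x$-variables lies in $\mathcal X_1$. Its *level of conservativeness* is

$$\inf\{\rho\ge1:\ \mathcal X_\rho\subseteq\hat{\mathcal R}\}.$$

The main theorem of [2] bounds this level by $(2\log(6\sum_k\operatorname{rank}Q_k))^{1/2}$ for the LMIs recalled in sections 2 and 3. It is stated there as Theorem 2.4 for convex quadratic constraints, and as Theorem 3.5(i) for conic-quadratic constraints with sidewise uncertainty. We prove both statements, under the same hypotheses, with the constant

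$$\rho_K:=\bigl(1+2\log(2K)\bigr)^{1/2}=\bigl(2\log(2\sqrt e\,K)\bigr)^{1/2}<\Bigl(2\log\Bigl(6\sum_{k=1}^K\operatorname{rank}Q_k\Bigr)\Bigr)^{1/2}. \tag{1.2}$$

Both follow from one *approximate S-lemma*: if $f\le0$ on $\rho_KV$, then $f$ has a certificate.

### 1.3. Earlier proofs and the present one.

The proof in [2] extends the randomized rounding of Nemirovski, Roos, and Terlaky [9]. It passes by duality to an optimal matrix of the semidefinite relaxation, diagonalizes the objective relative to that matrix, and chooses random signs. A tail estimate and a union bound control the ellipsoids. The linear part of $f$ needs a further estimate, proved by a stopping argument: a normalized sum of random signs lies in $[-1,1]$ with probability at least $1/3$.

The later treatments known to us keep this scheme and refine the probability estimates. The papers [3, 6] do so for a version with one indefinite constraint. The book [1, Appendix B.3] obtains a rank-free bound of order $\sqrt{\log K}$, with a larger constant, from Talagrand's inequality. The theorem of Keller and Klein [8] replaces $1/3$ by $1/2$, and hence the number $6$ in (1.2) by $4$. For quadratic forms, randomized rounding gives the rank-free relaxation ratio $3\log(\sqrt3K)$ [7, Proposition 4.6].

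Our proof needs no optimal matrix, no rounding, and neither probability estimate. It has two steps.

(i) For a quadratic form, we subtract a multiple of $\log\sum_k\cosh\|z\|_{Q_k}$. The difference has an interior maximum, and the second-derivative test there is the required matrix inequality.

(ii) For a general $f$, we apply (i) to the quadratic form $z\mapsto\frac12(f(y+z)+f(y-z))-f(y)$. This gives multipliers for each point $y$, and the minimax theorem gives one choice for all $y$.

Several ingredients are borrowed. Smoothing a maximum by the logarithm of a sum of exponentials is standard. The use of the second derivative of $\cosh\|\cdot\|$ to get dimension-free estimates comes from Pinelis's work on martingales [11]. The minimax description of the semidefinite relaxation goes back to Fujie and Kojima [5]; see also [13, Lemma 1]. We have not seen steps (i) and (ii) used to prove the approximate S-lemma. The extension to an additional indefinite constraint in [2, Lemma A.6] is not needed for the main theorem, and we do not treat it.

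### 1.4. Plan of the paper.

Section 2 deals with quadratic constraints and section 3 with conic-quadratic ones. In each case we check that the LMI of [2] expresses (1.1) and then apply the approximate S-lemma. Steps (i) and (ii) are Lemmas A.1 and A.2 in the appendix. Lemma A.3 is independent of them and serves only for box uncertainty.

## 2. Uncertain convex quadratic constraints.

Consider the constraint

$$x^TA^TAx\le2b^Tx+c,\qquad (A,b,c)=(A^0,b^0,c^0)+\sum_{\ell=1}^Ly_\ell(A^\ell,b^\ell,c^\ell), \tag{UQC}$$

and let $\mathcal X_\rho$ be the set of $x$ which satisfy it for all $y\in\rho V$.

### 2.1. Intersections of ellipsoids.

We use the following affine functions of $x$:

$$a=A^0x,\qquad F=[A^1x,\dots,A^Lx],\qquad p=\bigl(x^Tb^\ell+\tfrac12c^\ell\bigr)_{\ell=1}^L,\qquad q=2x^Tb^0+c^0.$$

Then $x\in\mathcal X_\rho$ means that

$$f_x(y):=\|a+Fy\|^2-2p^Ty-q$$

is nonpositive on $\rho V$. The system proposed in [2, Theorem 2.3] is

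$$\begin{bmatrix}q-\sum_k\lambda_k&-p^T&a^T\\-p&Q(\lambda)&-F^T\\a&-F&I\end{bmatrix}\succeq0,\qquad\lambda\ge0. \tag{2.1}$$

Take the Schur complement of $I$ and evaluate its quadratic form at $(t,-y)$. The matrix inequality becomes

$$\Bigl(q-\sum_k\lambda_k\Bigr)t^2+2t\,p^Ty+y^TQ(\lambda)y-\|ta+Fy\|^2\ge0\qquad\forall\,t,y.$$

By homogeneity and continuity it is enough to require this for $t=1$, where it is (1.1) for $f_x$. This gives the following form of [2, Theorem 2.3].

THEOREM 2.1. *A pair $(x,\lambda)$ solves* (2.1) *if and only if $\lambda$ is a certificate for $f_x$. In particular,* (2.1) *is an approximate robust counterpart of* (UQC).

In view of (1.2), the next theorem contains [2, Theorem 2.4].

THEOREM 2.2. *The system* (2.1) *has level of conservativeness at most $\rho_K=(1+2\log(2K))^{1/2}$.*

*Proof.* If $x\in\mathcal X_{\rho_K}$, then $f_x\le0$ on $\rho_KV$. Lemma A.2 provides a certificate $\lambda$ for $f_x$, and $(x,\lambda)$ solves (2.1) by Theorem 2.1. □

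### 2.2. Boxes.

*Box uncertainty* is the case $K=L$, $\|y\|_{Q_k}=|y_k|$. The following statement contains [2, Theorem 2.5].

THEOREM 2.3. *Under box uncertainty,* (2.1) *has level of conservativeness at most $\sqrt{2\pi/3}$, which is less than $\pi/2$.*

*Proof.* Since $f_x$ is convex, Lemma A.3 can replace Lemma A.2 in the preceding proof. □

## 3. Uncertain conic-quadratic constraints.

We now consider

$$\|a+Fy\|\le r_0+\sum_{j=1}^J\xi_jr_j, \tag{UCQ}$$

where

$$a=A^0x+b^0,\qquad F=[A^1x+b^1,\dots,A^Lx+b^L],$$

and $r_0,\dots,r_J$ are affine functions of $x$. The uncertainty is *sidewise*: $\mathcal X_\rho$ consists of those $x$ for which (UCQ) holds for all $y\in\rho V$ and all $\xi\in\rho W$. As in [2], the set

$$W=\Bigl\{\xi:\ \sum_j\xi_jP_j+\sum_su_sN_s\succeq T\ \text{ for some }u\Bigr\}$$

is assumed to be bounded and to contain $0$, and its defining LMI, with symmetric matrices $P_j,N_s,T$, is assumed to be strictly feasible.

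The system of [2, Corollary 3.4], in the variables $(x,\tau,\lambda,Z)$, is

$$Z\succeq0,\qquad\operatorname{Tr}(ZP_j)=r_j\ \ (1\le j\le J),\qquad\operatorname{Tr}(ZN_s)=0\ \ \forall s,\qquad r_0+\operatorname{Tr}(ZT)\ge\tau, \tag{3.1}$$

$$\begin{bmatrix}\tau-\sum_k\lambda_k&0&a^T\\0&Q(\lambda)&F^T\\a&F&\tau I\end{bmatrix}\succeq0,\qquad\lambda\ge0. \tag{3.2}$$

Recall the semidefinite duality theorem: if a semidefinite program is strictly feasible and has a finite value, then its dual attains the same value. Applied to the minimization of $\sum_j\xi_jr_j$ over $W$, it shows that (3.1) can be solved for $Z$ exactly when

$$\tau\le r_0+\sum_j\xi_jr_j\qquad\forall\,\xi\in W. \tag{3.3}$$

Next, (3.2) forces $\tau\ge0$. For $\tau=0$ it holds exactly when $a$, $F$, and $\lambda$ vanish. For $\tau>0$, the Schur complement argument of section 2.1 shows that it holds exactly when $\lambda$ is a certificate for

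$$f_{x,\tau}(y):=\tau^{-1}\|a+Fy\|^2-\tau.$$

In both cases (3.2) implies $\|a+Fy\|\le\tau$ on $V$. Hence (3.1)–(3.2) is an approximate robust counterpart of (UCQ). The next theorem contains both parts of [2, Theorem 3.5].

THEOREM 3.1. *Under the assumptions of this section, the system* (3.1)–(3.2) *has level of conservativeness*

(i) *at most $\rho_K$;*

(ii) *at most $\sqrt{2\pi/3}<\pi/2$ in the case of box uncertainty in $y$.*

*Proof.* Let $\rho$ be the asserted bound, let $x\in\mathcal X_\rho$, and put $\tau=\max_{y\in\rho V}\|a+Fy\|$. Since $W$ is convex and contains $0$, we have $W\subseteq\rho W$. So (3.3) holds, and (3.1) can be solved.

If $\tau=0$, then $a=0$ and $F=0$, and $\lambda=0$ solves (3.2). If $\tau>0$, then the convex quadratic $f_{x,\tau}$ is nonpositive on $\rho V$. It has a certificate by Lemma A.2 in case (i), and by Lemma A.3 in case (ii). This certificate solves (3.2). □

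## Appendix. Three lemmas.

Put $\alpha=2\log(2K)$, so that $\rho_K^2=1+\alpha$.

LEMMA A.1. *Let $H$ be symmetric, and suppose that $z^THz\le\gamma$ for all $z\in V$. Then there are weights $w_k\ge0$ with $\sum_kw_k=1$ such that*

$$H\preceq\alpha\gamma\sum_{k=1}^Kw_kQ_k.$$

*Proof.* Taking $z=0$ shows that $\gamma\ge0$. Define

$$S(z)=\frac1K\sum_{k=1}^K\cosh\|z\|_{Q_k},\qquad\Psi(z)=z^THz-2\alpha\gamma\log S(z).$$

These functions are smooth, since $\cosh t$ is a power series in $t^2$.

On the boundary of $\alpha V$ some $\|z\|_{Q_k}$ equals $\alpha$, so $S(z)\ge e^\alpha/(2K)=e^{\alpha/2}$. Also $z^THz\le\alpha^2\gamma$ there. Thus $\Psi\le0$ on the boundary, while $\Psi(0)=0$. Consequently the maximum of $\Psi$ over $\alpha V$ is attained at some interior point $z_*$, and $\nabla^2\Psi(z_*)\preceq0$.

The Hessian of $u\mapsto\cosh\|u\|$ has the eigenvalue $\cosh\|u\|$ along $u$ and the smaller eigenvalue $\sinh\|u\|/\|u\|$ on $u^\perp$; at $u=0$ it is $I$. Substituting $u=Q_k^{1/2}z$ gives $\nabla^2\cosh\|z\|_{Q_k}\preceq(\cosh\|z\|_{Q_k})\,Q_k$. Therefore, at $z_*$,

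$$H\preceq\alpha\gamma\,\nabla^2\log S=\alpha\gamma\left(\frac{\nabla^2S}{S}-\frac{\nabla S\,\nabla S^T}{S^2}\right)\preceq\alpha\gamma\sum_{k=1}^K\frac{\cosh\|z_*\|_{Q_k}}{K\,S(z_*)}\,Q_k.$$

The fractions in the last sum are the required weights. □

For the second step we recall the textbook minimax theorem [4, Chapter VI, Proposition 2.3]. Let $\Gamma\subseteq\mathbb R^K$ be nonempty, closed, and convex. Let $\mathcal L:\mathbb R^L\times\Gamma\to\mathbb R$ be continuous, concave in its first argument, and convex in its second. If, for some $y_0$, $\mathcal L(y_0,\lambda)\to+\infty$ as $\|\lambda\|\to\infty$ in $\Gamma$, then

$$\min_{\lambda\in\Gamma}\ \sup_y\ \mathcal L(y,\lambda)=\sup_y\ \inf_{\lambda\in\Gamma}\ \mathcal L(y,\lambda), \tag{A.1}$$

and the minimum is attained.

LEMMA A.2 (approximate S-lemma). *Let $f(y)=y^THy+2g^Ty-c$, with $H$ symmetric. If $f\le0$ on $\rho_KV$, then $f$ has a certificate.*

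*Proof.* Write $\rho=\rho_K$, and let

$$\Gamma=\{\lambda\ge0:\ Q(\lambda)\succeq H\},\qquad\mathcal L(y,\lambda)=f(y)+\sum_k\lambda_k\bigl(1-\|y\|_{Q_k}^2\bigr).$$

The closed convex set $\Gamma$ is nonempty because $\sum_kQ_k\succ0$. For $\lambda\in\Gamma$ the function $\mathcal L$ is concave in $y$. It is affine in $\lambda$, and $\mathcal L(0,\lambda)=\sum_k\lambda_k-c$. So (A.1) applies, and it suffices to find, for each fixed $y$, some $\lambda\in\Gamma$ with $\mathcal L(y,\lambda)\le0$.

If $\|y\|_{Q_k}>1$ for some $k$, take any element of $\Gamma$ and increase its $k$th coordinate sufficiently.

Otherwise put $\sigma_k=\rho-\|y\|_{Q_k}>0$ and $\gamma=-f(y)\ge0$. Whenever $\|z\|_{Q_k}\le\sigma_k$ for all $k$, both points $y\pm z$ lie in $\rho V$, and hence

$$z^THz=\tfrac12\bigl(f(y+z)+f(y-z)\bigr)-f(y)\le\gamma.$$

Lemma A.1, applied to the matrices $Q_k/\sigma_k^2$, now gives $\lambda\in\Gamma$ of the form $\lambda_k=\alpha\gamma w_k/\sigma_k^2$. Since $\alpha=\rho^2-1$, we have

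$$\sigma_k^2-\alpha\bigl(1-\|y\|_{Q_k}^2\bigr)=\bigl(\rho\|y\|_{Q_k}-1\bigr)^2\ge0.$$

It follows that $\mathcal L(y,\lambda)\le-\gamma+\sum_k\gamma w_k=0$. □

This completes the proofs of Theorems 2.2 and 3.1(i). The remaining lemma reduces the box case to Nesterov's $\pi/2$ theorem [10]. We include the proof of that theorem, using an argument which goes back to Rietz [12].

LEMMA A.3. *Assume box uncertainty, and let $f(y)=y^THy+2g^Ty-c$ with $H\succeq0$. If $f\le0$ on $\rho V$, where $\rho=\sqrt{2\pi/3}$, then $f$ has a certificate.*

*Proof.* By symmetry, $y^THy+2|g^Ty|\le c$ on $\rho V$. In particular $c\ge0$. If $c=0$, then $H=0$ and $g=0$, and we take $\lambda=0$. Otherwise put $G=H+4gg^T/c\succeq0$. On $\rho V$ we have $2|g^Ty|\le c$, and so

$$y^TGy\le y^THy+2|g^Ty|\le c.$$

Thus $s^TGs\le c/\rho^2$ for every sign vector $s$.

Let $X$ maximize $\operatorname{Tr}(GX)$ among positive semidefinite matrices with unit diagonal. By semidefinite duality there is $\lambda$ with $\operatorname{diag}(\lambda)\succeq G$, hence $\lambda\ge0$, and $\sum_k\lambda_k=\operatorname{Tr}(GX)$.

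Take a Gaussian vector $\eta\sim N(0,X)$, and let $s_k=\operatorname{sign}\eta_k$ and $\kappa=\mathbb E|\eta_k|=\sqrt{2/\pi}$. Since $\eta_\ell-X_{k\ell}\eta_k$ is independent of $\eta_k$, we have $\mathbb E\,s\eta^T=\kappa X$. Therefore

$$0\le\mathbb E\,(s-\kappa\eta)^TG(s-\kappa\eta)=\mathbb E\,s^TGs-\kappa^2\operatorname{Tr}(GX)\le\frac c{\rho^2}-\frac2\pi\sum_k\lambda_k,$$

that is, $\sum_k\lambda_k\le3c/4$. Finally, the inequality $2g^Ty\le4(g^Ty)^2/c+c/4$ gives, for every $y$,

$$f(y)\le y^TGy-\frac{3c}4\le\sum_k\lambda_k(y_k^2-1).\qquad\square$$
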